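# AN EMPIRICAL PROCESS CENTRAL LIMIT THEOREM UNDER POLYNOMIAL STRONG MIXING FOR CLASSES WITH STEP FUNCTION BRACKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves a bracketing central limit theorem (CLT) for empirical processes of strong mixing, non-identically distributed triangular arrays. The mixing numbers are $O(s^{-a})$ with $a>r/(r-2)$ for some $r>2$. The $L^r$ bracketing numbers may be as large as $\exp(C\epsilon^{-\gamma})$ for any $\gamma<2$. These are the exponents known under the stronger assumption of absolute regularity. One condition is added: after division by an $L^r$ envelope, the $\epsilon$-brackets are step functions on nested partitions with polynomially many cells in $1/\epsilon$. This condition cannot be dropped. The proof rests on a new maximal inequality for strong mixing sequences with finitely many values. Applications are given to Hölder classes, convex sets, and sets with smooth boundaries.

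*Keywords:* Bracketing, central limit theorem, empirical process, maximal inequality, mutual information, near epoch dependence, stochastic equicontinuity, strong mixing.

## 1. INTRODUCTION

This paper extends the bracketing CLT for empirical processes, with exponentially many brackets, to random variables (rv's) that are strong mixing at a polynomial rate. The brackets are required to be step functions on polynomially many cells.

Andrews (1991) proved a CLT under polynomial strong mixing by means of series expansions. For Sobolev balls, his smoothness condition matches the one that Ossiander's (1987) theorem gives for iid rv's. He pointed out that the series method reaches fewer classes than bracketing does. Among the classes of interest are the indicators $1(y\le\tau(z))$ with $\tau$ smooth, which arise in semiparametric quantile estimation.

Later work has closed this gap only under stronger dependence assumptions. Doukhan, Massart, and Rio (1995) extended Ossiander's theorem to stationary absolutely regular ($\beta$-mixing) sequences. On the scale of powers, they require coefficients $O(s^{-a})$ with $a>r/(r-2)$ and $L^r$ bracketing entropy $O(\epsilon^{-\gamma})$ with $\gamma<2$. They use a coupling that is unavailable under strong mixing. Dedecker, Kroll, Merlevède, and Wendler (2026) come within logarithmic factors of Ossiander's condition under *geometric* strong mixing. For polynomial strong mixing, the results of Andrews and Pollard (1994) and Ben Hariz (2005) require the bracketing numbers themselves, rather than their logarithms, to grow at most polynomially. Hansen (1996) treats Lipschitz parametric classes, and Rio (2017, Ch. 8) treats balls of smooth functions by series expansions.

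We obtain the exponents of Doukhan, Massart, and Rio under strong mixing and without stationarity. The added assumption is that the $\epsilon$-brackets, divided by an envelope, are constant on the cells of nested partitions with at most $\epsilon^{-K}$ cells. Thus the brackets have finite expansions in cell indicators. The number $K$ is arbitrary, and it affects neither the mixing rate nor the entropy exponent.

The assumption is mild in Euclidean space. On a cube, it follows from the entropy condition for every bounded, uniformly Hölder class. Under density bounds, the CLT also covers convex subsets of the square when $a>2$, and subgraphs of a ball of $C^p$ functions of $d<p$ variables when $a>p/(p-d)$.

The results have limits. An example shows that the entropy condition alone is insufficient. We require $\gamma<2$, which is slightly stronger than a finite entropy integral. Near epoch dependent (NED) arrays are covered only when the cells they fall in can be approximated with an error that decays faster than every power.

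The main tool is Theorem 1. For $n$ strong mixing rv's with $M$ possible values, it recovers the maximal inequality that coupling gives under absolute regularity, up to a factor $(nM)^\delta$ with $\delta>0$ arbitrary. The idea is as follows. Suppose a function chosen after seeing the sample has a large empirical mean but carries little information about the sample. We replace it by functions chosen from the past alone, at a small cost in information. We replace these by functions chosen from the future alone, and so on. By strong mixing, each reversal brings the functions closer to being nonrandom. Nonrandom functions have centered sums with mean zero, which gives a contradiction.

Several ingredients come from earlier work. The use of mutual information to measure selection follows Russo and Zou (2016). Lemma 1 is a sequential relative of the decompositions of Frieze and Kannan (1999), Austin (2018), and Eldan (2020). Lemma 2 uses the dyadic device of Rademacher and Menshov. The Hilbert space covariance inequality is due to Dehling and Philipp (1982), and the chaining argument is that of Ossiander (1987) and Doukhan, Massart, and Rio (1995).

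Section 2 proves the maximal inequality and the CLT. Section 3 verifies the assumptions for classes of functions on $R^k$. Section 4 gives a semiparametric example.

## 2. AN EMPIRICAL PROCESS CLT

### 2.1. *A Maximal Inequality*

Let $Y=(Y_1,\dots,Y_n)$, where each $Y_t$ takes values in $\{1,\dots,M\}$. The strong mixing numbers of $Y$ are

$$\alpha(s)=\max_t\ \sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Y_1,\dots,Y_t),\ B\in\sigma(Y_{t+s},\dots,Y_n)\}\tag{2.1}$$

for $1\le s<n$. Put $\alpha(0)=1$ and $\alpha(s)=0$ for $s\ge n$. Let $S_n(f)=\sum_t(f(Y_t)-Ef(Y_t))$.

**THEOREM 1.** *For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that the following holds. Let $\mathcal H$ be a finite class of functions with $|f|\le1$ and $\sum_tEf(Y_t)^2\le v$, where $1\le v\le n$. Let $R\ge1+\log|\mathcal H|$. Then, for every integer $q\ge1$,*

$$E\max_{f\in\mathcal H}|S_n(f)|\le C_\delta(nM)^\delta\Big[\Big(R\sum_{s=0}^{q-1}\min\{v,n\alpha(s)\}\Big)^{1/2}+qR+n\alpha(q)\Big].\tag{2.2}$$

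The proof uses four lemmas. Put $\Lambda=nM$ and $\ell=4\log\Lambda$. The left side of (2.2) is at most $2n$, so we may assume that $\Lambda$ exceeds any given constant depending on $\delta$. In particular, $\Lambda\ge4$.

We work with $n\times M$ arrays $z=(z_t(x))$ with rows $z_t$. The Euclidean inner product of arrays or of rows is $\langle\cdot,\cdot\rangle$, and the Euclidean norm of a row is $\|\cdot\|$. Squares, signs, and absolute values act entrywise. Define

$$P_t(x)=P(Y_t=x),\qquad \xi_t(x)=1(Y_t=x)-P_t(x),\qquad p_t(x)=P_t(x)+1/\Lambda .$$

**DEFINITION.** *A test is a random array $z$, defined jointly with $Y$, that takes finitely many values and has entries in $[-1,1]$. Its gain is $g(z)=E\langle z,\xi\rangle$. Its cost is the mutual information $I(z;Y)$.*

Put $N(z)=E\langle z^2,p\rangle$ and $N^*(z)=N(z)+E\sum_tz_t(Y_t)^2$. For a nonrandom positive array $w$, let

$$U_w(R)=\sup\{g(z)-E\langle z^2,w\rangle:\ I(z;Y)\le R\}.\tag{2.3}$$

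The ratio $U_w(R)/R$ is nonincreasing. To see this, multiply a test by an independent Bernoulli rv with mean $\lambda$. The objective is multiplied by $\lambda$, and the cost by at most $\lambda$.

The first lemma constructs a running summary of the sample. Neither it nor Lemma 2 uses mixing.

**LEMMA 1.** *Suppose the entries of $w$ are at least $\Lambda^{-3}$. Let $R_1>0$ and $\bar U>0$ satisfy $U_w(R_1)\le\bar U$, and put $\beta=3\ell\bar U/R_1$. There are finite-valued rv's $G_1,\dots,G_n$, with $G_t$ drawn from a distribution that depends only on $(G_1,\dots,G_{t-1},Y_1,\dots,Y_t)$, such that the following hold for $G^t=(G_1,\dots,G_t)$ and $m^t=E(\xi|G^t)$.*

*(a) $I(G^n;Y)\le R_1$.*

*(b) If $\zeta$ is a test, defined jointly with $(Y,G^n)$, and $\zeta_u=0$ for $u>t$, then*

$$E\langle\zeta,\xi-m^t\rangle\le\beta I(\zeta;Y|G^t)+E\langle\zeta^2,w+|m^t|\rangle.\tag{2.4}$$

**PROOF OF LEMMA 1.** For scalars $m$ and $w>0$, let

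$$\phi_w(m)=(w+|m|)\log(1+|m|/w)-|m| .$$

Then $\phi_w(0)=\phi_w'(0)=0$ and $\phi_w''(m)=1/(w+|m|)$. Hence the remainder $\phi_w(m')-\phi_w(m)-\phi_w'(m)(m'-m)$ is at least $\phi_{w+|m|}(m'-m)$. The convex conjugate of $\phi_w$ is $w(e^{|\zeta|}-1-|\zeta|)$. Thus, for $|\zeta|\le1$,

$$\zeta(m'-m)\le\phi_w(m')-\phi_w(m)-\phi_w'(m)(m'-m)+\zeta^2(w+|m|).\tag{2.5}$$

For an array $m$, let $\Phi(m)$ be the sum of $\phi_{w_t(x)}(m_t(x))$ over all entries. Let $G^0$ be constant. Choose $G_1,G_2,\dots$ in turn, each of the stated form, with $G_t$ maximizing

$$E\Phi(m^t)-\beta I(G_t;Y|G^{t-1}).$$

The maximum is attained. Indeed, let $\pi$ be the law of $Y$ given a value of $G^{t-1}$. Choosing $G_t$ amounts to writing $\pi$ as a finite mixture of laws $\pi'$ whose densities with respect to $\pi$ depend only on the first $t$ coordinates. These laws form a compact convex set of finite dimension. Up to a constant, the objective is the average of the continuous function $\Phi(E_{\pi'}\xi)+\beta H(\pi')$, where $H$ is entropy. Carathéodory's theorem gives a maximizer.

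(a) Compare each $G_t$ with a constant and sum over $t$. This gives $\beta R'\le E\Phi(m^n)$, where $R'=I(G^n;Y)$. For scalars,

$$\phi_w(m)\le\min\{m^2/(2w),\ |m|\log(1+|m|/w)\}.$$

The quantity $\max_{|\zeta|\le1}(\zeta m-\zeta^2w)$ equals $m^2/(4w)$ if $|m|\le2w$, and is at least $|m|/2$ otherwise. So $\phi_w(m)$ is at most $2\ell$ times this quantity when $|m|\le1$ and $w\ge\Lambda^{-3}$. The entrywise maximizer for $m^n$ is a test of cost at most $R'$. Hence $\beta R'\le2\ell U_w(R')$. If $R'>R_1$, this implies $\beta\le2\ell\bar U/R_1$, which is false.

(b) Redraw $\zeta$ from its conditional law given $(G^t,Y_1,\dots,Y_t)$. This preserves both expectations in (2.4) and does not increase the information term. Now $(G_t,\zeta)$ is an admissible alternative to $G_t$. With $m'=E(\xi|G^t,\zeta)$, optimality gives

$$E\Phi(m')-E\Phi(m^t)\le\beta I(\zeta;Y|G^t).$$

The left side of (2.4) equals $E\langle\zeta,m'-m^t\rangle$. Sum (2.5) over the entries and take expectations. The derivative term vanishes because $E(m'|G^t)=m^t$. □

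The next lemma replaces an arbitrary test by one that is chosen from the past.

**LEMMA 2.** *In the setting of Lemma 1, let $z$ be a test of cost at most $R_0>0$, and take $z$ and $G^n$ to be conditionally independent given $Y$. For an integer $q\ge1$, put $\bar z_u=E(z_u|G^{(u-q)\vee0})$ and $B=(\beta+q)R_0$. There is a number $V\ge0$ such that*

*(a) $|g(z)-g(\bar z)|\le3\ell(\sqrt{BV}+B)$,*

*(b) $V\le\bar U+2E\langle z^2,w\rangle$, and*

*(c) if $w=p$, then $E\sum_u\bar z_u(Y_u)^2\le V\le6N^*(z)+8\ell^2B$.*

**PROOF OF LEMMA 2.** Put $G^\infty=(G^n,Y)$, so that $m^\infty=\xi$. The function $\iota(t)=I(z;G^t)$ is nondecreasing, and $\iota(\infty)=I(z;Y)\le R_0$. Let $J=\lceil\log_2n\rceil$, so that $J+2\le\ell$. Define

$$t_{-1}(u)=(u-q)\vee0,\qquad t_j(u)=\min\{n,2^j\lceil u/2^j\rceil\}\ \ (0\le j\le J),\qquad t_{J+1}(u)=\infty,$$

$$g_j(z)=\sum_uE\langle z_u,m_u^{t_j(u)}\rangle,\qquad V_j=\sum_uE\big\langle E(z_u^2|G^{t_j(u)}),\ w_u+|m_u^{t_j(u)\vee u}|\big\rangle .$$

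Then $g_{-1}(z)=g(\bar z)$ and $g_{J+1}(z)=g(z)$. Let $V=\max_{-1\le j\le J}V_j$. We claim that

$$|g_{j+1}(z)-g_j(z)|\le B/\lambda+2\lambda V\qquad\text{for }-1\le j\le J,\ \ 0<\lambda\le1/2.\tag{2.6}$$

First let $j\ge0$. Group the indices $u$ by the value $s=t_j(u)$. In a group $\mathcal I$, all indices are at most $s$ and share one value $t=t_{j+1}(u)$. The intervals $(s,t]$ of different groups are disjoint. Draw $z'$ from the law of $z$ given $G^t$, conditionally independently of $Y$. Then

$$\sum_{u\in\mathcal I}E\langle z_u,m^t_u-m^s_u\rangle=\sum_{u\in\mathcal I}E\langle z'_u,\xi_u-m^s_u\rangle .$$

By the data processing inequality, $I(z';Y|G^s)\le I(z';G^t|G^s)=\iota(t)-\iota(s)$. Apply (2.4) at time $s$ with $\zeta_u=\pm\lambda z'_u1(u\in\mathcal I)$. The absolute value of the displayed sum is at most

$$\frac\beta\lambda(\iota(t)-\iota(s))+\lambda\sum_{u\in\mathcal I}E\langle z_u^2,w_u+|m_u^s|\rangle .$$

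Summing over the groups gives (2.6).

Next let $j=-1$. Fix $u$, and put $s=t_{-1}(u)$ and $D=\langle z_u,m_u^u-m_u^s\rangle$. The rows $m_u^u-m_u^s$ and $m_u^u$ are differences of probability vectors, so each has absolute sum at most 2. In particular, $|D|\le2$.

Let $\tilde E$ refer to the law under which $z$ and $G^u$ keep their conditional laws given $G^s$ but are conditionally independent. The relative entropy of the true law with respect to this one is $\iota(u)-\iota(s)$. We have $\tilde E(D|z,G^s)=0$. By the Cauchy–Schwarz inequality,

$$\tilde ED^2\le\tilde E\langle z_u,m_u^u\rangle^2\le2E\langle E(z_u^2|G^s),|m_u^u|\rangle .$$

The variational formula for relative entropy, with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\lambda|ED|\le\iota(u)-\iota(s)+\lambda^2\tilde ED^2 .$$

The information terms sum over $u$ to at most $qR_0$. This proves (2.6).

For (a), sum (2.6) over $j$ with $\lambda=\min\{1/2,\sqrt{B/V}\}$.

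For (b), the test $y_u=E(z_u^2|G^{t_j(u)})\,\mathrm{sign}(m_u^{t_j(u)\vee u})$ is a function of $G^n$, so it costs at most $R_1$. Therefore

$$V_j-E\langle z^2,w\rangle=g(y)\le\bar U+E\langle y^2,w\rangle\le\bar U+E\langle z^2,w\rangle .$$

For (c), Jensen's inequality gives

$$E\sum_u\bar z_u(Y_u)^2\le\sum_uE\langle E(z_u^2|G^{t_{-1}(u)}),P_u+m_u^u\rangle\le V_{-1}.$$

Since $m_u^t\ge-P_u$, we have $|m_u^t|\le m_u^t+2P_u$. Hence $V_j\le3N(z)+g_j(z^2)$. Inequality (2.6) also holds for the test $z^2$, with the same $B$ and $V$, because $z^4\le z^2$. Taking $\lambda=1/(4\ell)$ yields

$$g_j(z^2)\le g(z^2)+4\ell^2B+V/2 .$$

Finally, $g(z^2)\le E\sum_uz_u(Y_u)^2$. Thus $V\le3N^*(z)+4\ell^2B+V/2$. □

**DEFINITION.** *A test $z$ is past-adapted if $E(z_u|Y)$ is a function of $(Y_1,\dots,Y_u)$ for each $u$. It is future-adapted if $E(z_u|Y)$ is a function of $(Y_u,\dots,Y_n)$ for each $u$. It has radius at most $\rho$ if each row $z_u$ lies almost surely within Euclidean distance $\rho$ of a nonrandom vector.*

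Mixing enters through the following inequality of Dehling and Philipp (1982). Suppose $Z$ and $Z'$ are random vectors of Euclidean norm at most one, and $\alpha$ is the strong mixing coefficient between them. Then

$$|E\langle Z,Z'\rangle-\langle EZ,EZ'\rangle|\le c_0\alpha ,\tag{2.7}$$

where $c_0$ is an absolute constant. For finite-valued vectors, this is Grothendieck's inequality applied to the joint law minus the product of its marginals.

**LEMMA 3.** *In the setting of Lemma 2, suppose $z$ is future-adapted and has radius at most $\rho>0$. Let $\omega\ge1$. Put $z'_u=\bar z_u$ if $\|\bar z_u-Ez_u\|\le\rho/\omega$, and $z_u'=Ez_u$ otherwise. Then $z'$ is past-adapted, costs at most $R_1$, and has radius at most $\rho/\omega$. Moreover,*

$$|g(z')-g(\bar z)|\le16c_0\omega^2n\alpha(q),\qquad N(z')\le2N(z).$$

*If $w=p$, then also $N^*(z')\le9N^*(z)+8\ell^2B$.*

**PROOF OF LEMMA 3.** The first three properties hold by construction. Put $y_u=\bar z_u-Ez_u$. It has mean zero and norm at most $2\rho$, and $E(y_u|Y)$ depends only on $Y_1,\dots,Y_{u-q}$. Conditional independence and (2.7) give

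$$E\|y_u\|^2=E\langle y_u,z_u-Ez_u\rangle=E\big\langle E(y_u|Y),\,E(z_u|Y)-Ez_u\big\rangle\le4c_0\rho^2\alpha(q).$$

Hence $P(z'_u\ne\bar z_u)\le4c_0\omega^2\alpha(q)$. The bound on the gain follows, since $|\langle y_u,\xi_u\rangle|\le4$. The remaining bounds follow from $(z'_u)^2\le\bar z_u^2+(Ez_u)^2$, Jensen's inequality, and Lemma 2(c). □

Reversing time leaves the mixing numbers unchanged. So Lemmas 1–3 also hold with past and future interchanged. Define

$$U(R)=U_p(R),\qquad W(R)=\sup\{g(z):\ I(z;Y)\le R,\ N(z)\le2v\}.$$

The last lemma shows that these functions must be small wherever they grow slowly.

**LEMMA 4.** *Fix $\delta\in(0,1/4)$, and let $\Lambda$ exceed a sufficiently large constant depending only on $\delta$. Let $(\Psi,\theta)$ be either $(U,1-\delta)$ or $(W,1/2-\delta)$. Suppose $R\ge1$ and*

$$\Psi(\Gamma R)\le2\Gamma^\theta\Psi(R)\qquad\text{for }1\le\Gamma\le\Lambda^\delta .$$

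*Then $\Psi(R)\le\Lambda^{3\delta}(qR+n\alpha(q))$ for every integer $q\ge1$.*

**PROOF OF LEMMA 4.** Put $d=\Psi(R)$, and suppose that $d>\Lambda^{3\delta}(qR+n\alpha(q))$. Constants $C$ below depend only on $\delta$. Let

$$L=1+\lceil1/\delta\rceil,\qquad\Gamma_0=1,\qquad\Gamma_{i+1}=(\ell^5\Gamma_i)^{1/\delta}.$$

Each $\Gamma_i$ is a fixed power of $\ell$, so $\Gamma_L\le\Lambda^\delta$ for large $\Lambda$. We construct tests $z^{(0)},\dots,z^{(L)}$, where $z^{(i)}$ costs at most $\Gamma_iR$.

If $\Psi=W$, choose $z^{(0)}$ with $g(z^{(0)})\ge d/2$ and $N(z^{(0)})\le2v$.

If $\Psi=U$, choose $z$ of cost at most $R$ with $g(z)-N(z)\ge d/2$. Put $m=E(\xi|z)$, and let $z^{(0)}$ maximize $\zeta m-\zeta^2p$ entrywise over $|\zeta|\le1$. Then

$$d/2\le g(z^{(0)})-N(z^{(0)})\le d,\qquad N(z^{(0)})\le g(z^{(0)})/2 .$$

So $d/2\le g(z^{(0)})\le2d$ and $N(z^{(0)})\le d$. Also $E\sum_uz^{(0)}_u(Y_u)^2=E\langle(z^{(0)})^2,m+P\rangle\le3d$. Thus $N^*(z^{(0)})\le4d$.

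To pass from $z^{(i)}$ to $z^{(i+1)}$, take

$$R_0=\Gamma_iR,\qquad R_1=\Gamma_{i+1}R,\qquad\bar U=2\Gamma_{i+1}^\theta d,\qquad w=\begin{cases}p&\text{if }\Psi=U,\\ \bar Up/(2v)&\text{if }\Psi=W.\end{cases}$$

The entries of $w$ are at least $\Lambda^{-3}$. We check that $U_w(R_1)\le\bar U$. For $\Psi=U$, this is the hypothesis. For $\Psi=W$, let $y$ cost at most $R_1$ and put $\sigma^2=N(y)/(2v)$. Rescaling $y$ gives $g(y)\le(1\vee\sigma)\bar U$, while $E\langle y^2,w\rangle=\sigma^2\bar U$. The difference is at most $\bar U$.

For $i=0$, let $z^{(1)}$ be the test $\bar z$ of Lemma 2. It is past-adapted and has radius at most $\sqrt M$. It also satisfies the bounds on $N$ and $N^*$ stated in Lemma 3. For $i\ge1$, let $z^{(i+1)}$ be the test $z'$ of Lemma 3 with $\omega=\Lambda^\delta$, with time reversed when $i$ is odd.

At step $i$ we have $B\le6\ell\Gamma_i\Gamma_{i+1}^{\theta-1}d+\Lambda^{-2\delta}d$. There are two cases.

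- If $\Psi=U$, then $B\le7\ell^{-4}d$. By induction, $N^*(z^{(i)})\le Cd$. Lemma 2(c) gives $V\le Cd$.
- If $\Psi=W$, then $B\le7\ell^{-4}\Gamma_{i+1}^{-1/2}d$ and $N(z^{(i)})\le2^{i+1}v$. Lemma 2(b) gives $V\le C\Gamma_{i+1}^{1/2}d$.

In both cases $\sqrt{BV}+B\le C\ell^{-2}d$. Each step therefore reduces the gain by at most $Cd(\ell^{-1}+\Lambda^{-\delta})$. For large $\Lambda$, it follows that $g(z^{(L)})\ge d/4>2$.

On the other hand, $z^{(L)}$ has radius at most $\sqrt M\Lambda^{-\delta(L-1)}\le1/n$. Since $E\xi_u=0$ and $\|\xi_u\|\le2$, this implies $g(z^{(L)})\le2$, a contradiction. □

**PROOF OF THEOREM 1.** Take $\delta<1/4$, and let $T$ be the expression in square brackets in (2.2). Choose $f\in\mathcal H\cup-\mathcal H$ to maximize $S_n(f)$, and let every row of $z$ equal $f$. This test costs at most $\log(2|\mathcal H|)\le R$, and $N(z)\le v+1\le2v$. So it suffices to bound $W(R)$.

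Define $Q(x)=\min_{1\le s\le q}(sx+n\alpha(s))$. This function is continuous and increasing. It satisfies $Q(x)\ge x$, and $Q(\Gamma x)\le\Gamma Q(x)$ for $\Gamma\ge1$.

First we bound $U(x)$ for $x\ge1$. Every test costs at most $n\log M\le\Lambda$, so $U$ is constant on $[\Lambda,\infty)$. Hence there is an $x_*\in[x,x\vee\Lambda]$ at which $U(y)/y^{1-\delta}$ is at least half its supremum over $y\ge x$. Lemma 4 applies at $x_*$, and

$$U(x)\le2(x/x_*)^{1-\delta}\Lambda^{3\delta}Q(x_*)\le2\Lambda^{4\delta}Q(x).$$

Since $W\le U+2v$, we obtain

$$W(x)\le4\Lambda^{4\delta}Q(x)\qquad\text{whenever }x\ge1\text{ and }Q(x)\ge v.\tag{2.8}$$

This settles the case $Q(R)\ge v$, because $Q(R)\le T$.

Now suppose $Q(R)<v$, and let $\bar R\in(R,n]$ solve $Q(\bar R)=v$. Choose $R_*\in[R,\bar R]$ at which $W(x)/x^{1/2-\delta}$ is at least half its supremum over this interval. If $\Lambda^\delta R_*\le\bar R$, Lemma 4 gives $W(R_*)\le\Lambda^{3\delta}Q(R_*)$. Otherwise, (2.8) gives $W(R_*)\le W(\bar R)\le4\Lambda^{5\delta}Q(R_*)$. In either case,

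$$W(R)\le8\Lambda^{6\delta}(R/R_*)^{1/2}Q(R_*).\tag{2.9}$$

Put $y=Q(R_*)\le v$ and $x=y/(2R_*)$. For every integer $0\le s\le q$ with $s<x$, we have $n\alpha(s)\ge y/2$. If $q<x$, then $y\le2n\alpha(q)$. If $q\ge x$, then the sum in (2.2) is at least $xy/2=y^2/(4R_*)$. In both cases $(R/R_*)^{1/2}y\le2T$. Thus $W(R)\le16\Lambda^{6\delta}T$. Since $\delta$ is arbitrary, the theorem follows. □

### 2.2. *Stochastic Equicontinuity*

Let $\{X_{ni}:i\le n,\ n\ge1\}$ be a triangular array with values in a measurable space $\mathcal X$. Its mixing numbers are the suprema over $n$ of the mixing numbers of its rows. For measurable real functions on $\mathcal X$, define

$$\|f\|_r=\sup_{i\le n,\,n\ge1}(E|f(X_{ni})|^r)^{1/r},\qquad\nu_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_{ni})-Ef(X_{ni})\big).\tag{2.10}$$

Let $\mathcal F$ be a class of such functions. An asterisk on $P$ or $E$ denotes outer probability or expectation.

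**DEFINITION.** *$\{\nu_n(\cdot)\}$ is stochastically equicontinuous on $\mathcal F$ if, for every $x>0$,*

$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ P^*\Big(\sup_{f,f'\in\mathcal F:\ \|f-f'\|_r<\epsilon}|\nu_n(f-f')|>x\Big)=0 .$$

**ASSUMPTION A.** *The following hold for some $r>2$, $\gamma\in(0,2)$, and $1\le K<\infty$.*

(i) (Envelope) *$F:\mathcal X\to\{1,2,4,\dots\}$ is measurable and $\|F\|_r<\infty$.*

(ii) (Cells) *$\mathcal P_1,\mathcal P_2,\dots$ are measurable partitions of $\mathcal X$, each refining the one before, and $\mathcal P_j$ has at most $2^{Kj}$ cells.*

(iii) (Step function brackets) *For each $j\ge1$ there is a collection of at most $\exp(K2^{\gamma j})$ pairs $(l,u)$ of $[-1,1]$-valued functions that are constant on the cells of $\mathcal P_j$ and satisfy $\|(u-l)F\|_r\le2^{-j}$. Each $f\in\mathcal F$ satisfies $lF\le f\le uF$ for one of these pairs.*

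(iv) (Weak dependence) *The mixing numbers of $\{X_{ni}\}$ are $O(s^{-a})$ for some $a>r/(r-2)$.*

**THEOREM 2.** *Under Assumption A, $\{\nu_n(\cdot)\}$ is stochastically equicontinuous on $\mathcal F$, and $\mathcal F$ is totally bounded under $\|\cdot\|_r$.*

The proof uses the following lemma. Put

$$c=\frac{a(r-1)}{(a+1)r}-\frac12,\qquad b(R)=(n/R)^{a/(r(a+1))}.$$

The condition $a>r/(r-2)$ is equivalent both to $c>0$ and to $r(1-1/a)>2$. Note that

$$\sqrt n\,b(R)^{1-r}=\sqrt R\,(R/n)^c.\tag{2.11}$$

**LEMMA 5.** *Let $Y$ be as in Section 2.1, with $\alpha(s)\le As^{-a}$ for $s\ge1$, where $A\ge1$, $r>2$, and $a>r/(r-2)$. Suppose $1+\log|\mathcal H|\le R\le n$, and each $f\in\mathcal H$ satisfies $|f|\le b(R)$ and $\max_tE|f(Y_t)|^r\le1$. Let $\sigma\ge1$ be such that $\mathrm{Var}(\sum_{t\in\mathcal I}f(Y_t))\le\sigma^2|\mathcal I|$ for all $f\in\mathcal H$ and all intervals $\mathcal I$. Then, for each $\delta>0$,*

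$$E\max_{f\in\mathcal H}|S_n(f)|\le C\sqrt{nR}\,\min\{\sigma+AM^2(R/n)^c,\ A(nM)^\delta\},$$

*where $C$ depends only on $a$, $r$, and $\delta$.*

**PROOF OF LEMMA 5.** Put $b=b(R)$ and $q=\lceil(n/R)^{1/(a+1)}\rceil$. Then

$$b(qR+n\alpha(q))\le3A\sqrt{nR}\,(R/n)^c.\tag{2.12}$$

For the first bound, cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Treat the odd and even blocks separately. Let $\chi_k$ be the sum of $\xi_t$ over the $k$-th block of the chosen parity. For $0<\lambda\le1/(2qb)$, put

$$Z_k=\sum_{f\in\mathcal H\cup-\mathcal H}\exp(\lambda\langle f,\chi_1+\dots+\chi_k\rangle).$$

Let $\mu(f)$ be the probability weights proportional to the terms of $Z_{k-1}$. Then

$$\log Z_k-\log Z_{k-1}\le\sum_f\mu(f)\big(\lambda\langle f,\chi_k\rangle+\lambda^2\langle f,\chi_k\rangle^2\big).$$

Expand the right side into $M$ linear and $M^2$ quadratic terms in the entries of $\chi_k$. Their coefficients depend only on earlier blocks and are bounded by $\lambda b$ and $\lambda^2b^2$. Apply $|\mathrm{Cov}(Z,Z')|\le4\alpha(q)\|Z\|_\infty\|Z'\|_\infty$ to each term. The expectation is at most $\lambda^2\sigma^2q+6\lambda M^2bq\alpha(q)$. There are at most $2n/q$ blocks, so the expected maximum for this parity is at most

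$$R/\lambda+2\lambda n\sigma^2+12M^2bn\alpha(q).$$

Take $\lambda=\min\{\sqrt{R/n}/\sigma,\ 1/(2qb)\}$ and use (2.12).

For the second bound, write $f=\sum_kf_k$, where $f_0=f1(|f|\le1)$ and $f_k=f1(2^{k-1}<|f|\le2^k)$ for $k\ge1$. Only indices with $2^{k-1}<b$ occur. Apply Theorem 1 to $\{2^{-k}f_k\}$ with $v=n\min\{1,2^{-(k-1)r}\}$, which is at least $nb^{-r}\ge1$. The sum in (2.2) is at most $CAn(v/n)^{1-1/a}$. Hence

$$E\max|S_n(f)|\le C(nM)^\delta\sum_k2^k\Big[\sqrt{AnR}\ 2^{-kr(1-1/a)/2}+qR+n\alpha(q)\Big].$$

The first terms form a convergent geometric series. The others are bounded by means of (2.12), since $\sum_k2^k\le4b$. □

**PROOF OF THEOREM 2.** Total boundedness follows from A(iii). Put $\kappa=(2-\gamma)/4$ and $R_j=K_12^{\gamma j}$, where $K_1\ge1$ is so large that $R_j\ge2+2K\sum_{i\le j}2^{\gamma i}$ for all $j$.

The *label* of $x$ at level $j$ is the pair consisting of its cell in $\mathcal P_j$ and the value $F(x)$. Call $h$ a *level $j$ function* if it depends only on this label and vanishes where $F>n$. We first prove the following claim, with $C$ independent of $n$, $j$, and $\epsilon$. Suppose $\mathcal H$ is a class of level $j$ functions with $1+\log|\mathcal H|\le R_j\le n$, $\|h\|_r\le\epsilon$, and $|h|\le\epsilon b(R_j)$. Then

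$$E\max_{h\in\mathcal H}|\nu_n(h)|\le C\epsilon\,2^{\kappa j}\sqrt{R_j}.\tag{2.13}$$

Let $Y_i$ be the label of $X_{ni}$, with all labels for which $F>n$ merged into one. Then $M\le2^{Kj}(2+\log_2n)$. Apply Lemma 5 to the functions $h/\epsilon$. Davydov's inequality, $|\mathrm{Cov}(Z,Z')|\le8\alpha^{1-2/r}\|Z\|_r\|Z'\|_r$, shows that $\sigma$ can be taken to be a constant. If $M^2(R_j/n)^c\le1$, the first bound of the lemma gives (2.13). Otherwise $nM\le2^{K_2j}$ for a constant $K_2$, and the second bound gives (2.13) with $\delta=\kappa/K_2$.

The rest of the proof uses the dependence assumption only through (2.13). Write $1_n=1(F\le n)$. We have

$$E^*\sup_f|\nu_n(f-f1_n)|\le2n^{3/2-r}\|F\|_r^r\to0 .$$

Assign to each $f$ one pair $(l_i,u_i)$ at each level $i$, and put

$$\pi_jf=1_nF\max_{i\le j}l_i,\qquad\Delta_jf=1_nF\min_{i\le j}u_i-\pi_jf .$$

These are level $j$ functions. The widths $\Delta_jf$ decrease in $j$ and satisfy $\|\Delta_jf\|_r\le2^{-j}$. Also $0\le\pi_jf-\pi_{j-1}f\le\Delta_{j-1}f$.

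Fix $j_0$. Let $J$ be the largest index with $R_J\le n$, so that $J>j_0$ for large $n$. Let $\tau(x)$ be the first $j\in[j_0,J)$ for which $\Delta_jf(x)>2^{-j}b(R_{j+1})$, and put $\tau(x)=J$ if there is none. Then

$$0\le f1_n-\pi_{j_0}f-\sum_{j=j_0+1}^J(\pi_jf-\pi_{j-1}f)1(\tau\ge j)\le\sum_{j=j_0}^J\Delta_jf\,1(\tau=j).\tag{2.14}$$

Whenever $0\le h\le h'$, we have $|\nu_n(h)|\le|\nu_n(h')|+2\sqrt n\|h'\|_1$. So it suffices to control $\nu_n$ at each summand of (2.14), together with the $L^1$ norms of the summands on the right.

For $j>j_0$, both kinds of summand meet the conditions of (2.13) with $\epsilon=2^{1-j}$. Their expected maxima over $f$ are therefore at most $C2^{-\kappa j}$. For $j<J$, Markov's inequality and (2.11) give

$$\sqrt n\,\|\Delta_jf\,1(\tau=j)\|_1\le2^{-j}\sqrt{R_{j+1}}\,(R_{j+1}/n)^c\le C2^{-\kappa j}.\tag{2.15}$$

For $j=J$, the left side is at most $2^{-J}\sqrt{R_{J+1}}\le C2^{-\kappa J}$. Finally, the number of functions $\Delta_{j_0}f\,1(\tau=j_0)$ is bounded in $n$. For each of them, $E|\nu_n|\to0$ by the first inequality in (2.15). Altogether,

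$$\limsup_{n\to\infty}E^*\sup_f|\nu_n(f-\pi_{j_0}f)|\le C2^{-\kappa j_0}.$$

If $\|f-f'\|_r<2^{-j_0}$, then $h=\pi_{j_0}f-\pi_{j_0}f'$ satisfies $\|h\|_r\le\epsilon$ with $\epsilon=3\cdot2^{-j_0}$. There are at most $\exp(R_{j_0}-1)$ such functions. By (2.13), their parts on $\{|h|\le\epsilon b(R_{j_0})\}$ contribute at most $C2^{-\kappa j_0}$. Their remaining parts are negligible as $n\to\infty$, by the calculation in (2.15). Letting $j_0\to\infty$ completes the proof. □

*Comments:* 1. The exponent $r/(r-2)$ cannot be lowered, even for a single function; see Doukhan, Massart, and Rio (1994). The value $\gamma=2$ cannot be allowed, even for iid rv's. Lipschitz functions on the square are a counterexample, by the result of Ajtai, Komlós, and Tusnády (1984).

2. The bound on the number of cells cannot be dropped. Fix $a\ge1$. For $n\ge2$, put $\theta=n^{-a}$ and $d=\log_2(n/\theta)$. Let a random set $\mathcal I$ equal each nonempty subinterval of $\{1,\dots,n\}$ of length $m$ with probability $p(m)=\theta^2n^{-2}m^{-d}$, and let it be empty otherwise.

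Split $\mathcal I$ at any time into a left part $x$ and a right part $y$, and consider $\sum P(x,y)^2/(P(x)P(y))$. The term with both parts empty is at most 1. The terms with exactly one empty part total at most $2\theta^2$. There are at most $n^2$ other terms. One whose parts have lengths $i$ and $j$ is at most

$$p(i+j)^2/(p(i)p(j))\le4^{-d}=\theta^2/n^2 .$$

The squared maximal correlation of the two parts is at most this sum minus 1, and hence at most $3\theta^2$.

Take $N_n=\lceil1/p(n)\rceil$ independent copies $\mathcal I_k$, and let $X_{ni}=(1(i\in\mathcal I_k))_{k\le N_n}$. Maximal correlation does not increase under independent products, by the Csáki–Fischer theorem (Bradley (2005, Thm. 5.1)). Hence $\alpha(s)\le s^{-a}$.

Let $\mathcal X$ be the disjoint union of the sets $\{0,1\}^{N_n}$. Let $f_{nk}$ equal $n^{-1/2}x_k$ on the $n$-th set and zero elsewhere. The class $\{0\}\cup\{f_{nk}\}$ has sup norm bracketing entropy $O(\log^2(1/\epsilon))$. Yet some $\mathcal I_k$ is the full interval with probability at least $1-1/e$, and then $\nu_n(f_{nk})\ge3/4$. So stochastic equicontinuity fails.

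### 2.3. *Stochastic Equicontinuity for Functions of Mixing Arrays*

Let $\{V_{ni}:i=0,\pm1,\dots;\ n\ge1\}$ be a double array, and put $\mathcal B_{ni}(s)=\sigma(V_{n,i-s},\dots,V_{n,i+s})$. The *NED numbers* of a square integrable array $\{Z_{ni}\}$ on $\{V_{ni}\}$ are

$$\eta(s)=\sup_{i\le n,\,n\ge1}\big(E\|Z_{ni}-E(Z_{ni}|\mathcal B_{ni}(s))\|^2\big)^{1/2}.$$

The next assumption is a version of near epoch dependence for labels. It contains Assumption A as the case $V_{ni}=X_{ni}$.

**ASSUMPTION A1.** (i) (Brackets) *Assumptions A(i)–(iii) hold.*

(ii) (Weak dependence) *The mixing numbers of $\{V_{ni}\}$ are $O(s^{-a})$ for some $a>r/(r-2)$.*

(iii) (Approximable labels) *For all $i\le n$ and $j,s\ge1$, the level $j$ label of $X_{ni}$ equals some $\mathcal B_{ni}(s)$-measurable label except on an event of probability at most $2^{Kj}\psi(s)$. Here $\psi(s)$ decays faster than every power of $s$.*

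**THEOREM 3.** *The conclusions of Theorem 2 hold under Assumption A1.*

**PROOF OF THEOREM 3.** It suffices to prove (2.13), and we may take $\epsilon=1$. Let $0<\theta\le c/(2a)$ be chosen below. Form $Y'_i$ in the same way as $Y_i$, but from the approximating label with $s=\lceil n^\theta\rceil$. The mixing numbers of $Y'$ at lag $k$ are at most $Ak^{-a}$, with $A=Cn^{a\theta}$.

Since $2^{\gamma j}\le n$, we have $P(Y_i\ne Y'_i)\le Cn^{-4}$. Also $|h|\le n^{1/r}$. Thus replacing $Y$ by $Y'$ changes the left side of (2.13), the $r$-th moments of $h(Y_i)$, and the standard deviations of sums over intervals by at most a constant.

For $k\ge3$, the strong mixing coefficient between $Y_i$ and $Y_{i+k}$ is at most

$$Ck^{-a}+\min\{1,\ 4\cdot2^{Kj}\psi(\lfloor k/3\rfloor)\}\le C2^{\kappa j}k^{-a},$$

because $\min\{1,x\}\le x^{\kappa/K}$. By Davydov's inequality, Lemma 5 applies to $Y'$ and the functions $h/C$ with $\sigma\le C2^{\kappa j}$.

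If $n^{a\theta}M^2(R_j/n)^c\le1$, the first bound of Lemma 5 gives (2.13). Otherwise $n^{c/2}<M^2R_j^c$. Then $nM\le2^{K_2j}$ for a constant $K_2$ that does not depend on $\theta$. The second bound gives (2.13) once $K_2(a\theta+\delta)\le\kappa$. □

### 2.4. *Fidi Convergence and the CLT*

**ASSUMPTION B** (Covariances). *The limit $S(f,f')=\lim_n\mathrm{Cov}(\nu_n(f),\nu_n(f'))$ exists for all $f,f'\in\mathcal F$.*

For a stationary sequence satisfying Assumption A, this follows from Davydov's inequality. For convergence of the finite dimensional (fidi) distributions, we use a special case of a known result.

**PROPOSITION 1** (de Jong (1997, Thm. 2)). *Let $\{Z_{ni}\}$ be real rv's with $\sup E|Z_{ni}|^r<\infty$ for some $r>2$. Suppose their NED numbers are $O(s^{-1})$ on an array whose mixing numbers are $O(s^{-a})$, where $a>r/(r-2)$. If $\mathrm{Var}(n^{-1/2}\sum_iZ_{ni})\to\sigma^2$, then $n^{-1/2}\sum_i(Z_{ni}-EZ_{ni})\to N(0,\sigma^2)$ in distribution.*

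Weak convergence below is in the sense of Hoffmann-Jørgensen, in the space of bounded functions on $\mathcal F$ with the uniform metric.

**COROLLARY 1.** *Suppose Assumption A or A1 holds, together with Assumption B. Then $\nu_n(\cdot)$ converges weakly to a centered Gaussian process with covariance $S(\cdot,\cdot)$. Almost all paths of the limit are uniformly continuous under $\|\cdot\|_r$.*

**PROOF OF COROLLARY 1.** It suffices to consider Assumption A1. For $f\in\mathcal F$, the function $l_jF1(F\le2^j)$ depends only on the level $j$ label and is bounded by $2^j$. Using it to approximate $f$ shows that, for every $j$, the NED numbers of $\{f(X_{ni})\}$ are at most

$$C\big(2^{-j}+2^{-j(r-2)/2}+2^{j(1+K/2)}\psi(s)^{1/2}\big).$$

Taking $j$ to be a large multiple of $\log s$ makes this $O(s^{-1})$. Proposition 1, applied to linear combinations, gives fidi convergence. Together with total boundedness and stochastic equicontinuity, this implies the result; see van der Vaart and Wellner (1996, Thms. 1.5.4 and 1.5.7 and Addendum 1.5.8). □

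## 3. CLASSES OF FUNCTIONS OF $R^k$-VALUED RANDOM VARIABLES

In this section $\mathcal X=[0,1]^k$, and $C^p$ denotes the Hölder space of real order $p>0$. All density bounds are uniform in $i$ and $n$.

**ASSUMPTION D.** *One of the following holds.*

(i) (Strong mixing) *The mixing numbers of $\{X_{ni}\}$ are $O(s^{-a})$.*

(ii) (Near epoch dependence) *The NED numbers of $\{X_{ni}\}$ decay faster than every power, on an array whose mixing numbers are $O(s^{-a})$. Each coordinate of $X_{ni}$ has a bounded density.*

**THEOREM 4.** *Under Assumption D, the conclusions of Theorem 2 hold for some $r>2$ in each of the following cases. If Assumption B also holds, so does the conclusion of Corollary 1.*

*(a) $\mathcal F$ is a bounded subset of $C^p$ for some $p>0$. For all $\epsilon\le1$, it is covered by $\exp(C\epsilon^{-\gamma})$ arbitrary brackets of $\|\cdot\|_r$-size $\epsilon$. Here $\gamma<2$, $r>2$, and $a>r/(r-2)$.*

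*(b) $k=2$, and $\mathcal F$ consists of the indicators of nonempty closed convex subsets of $\mathcal X$. Each $X_{ni}$ has a bounded density, and $a>2$.*

*(c) $k=d+1\ge2$, and $\mathcal F$ consists of the functions $1(x_k\le\tau(x_1,\dots,x_d))$ with $\tau$ in a ball of $C^p$, where $p>d$. The last coordinate of $X_{ni}$ has a bounded conditional density given the others, and $a>p/(p-d)$.*

*Comments:* 1. In (a), the exponent $p$ may be arbitrarily small and is unrelated to $k$, $a$, and $\gamma$. If the entropy bound holds in the sup norm, then $r$ is arbitrary and $a>1$ suffices. This covers uniformly bounded and uniformly Lipschitz convex functions for $k\le3$, since then $\gamma=k/2$ (Bronshtein (1976)). It also covers the functions $m(x,\tau(x_1,\dots,x_d))$, where $m$ is a fixed Lipschitz function and $\tau$ ranges over a ball of $C^p$ with $p>d/2$. No higher derivatives of $m$ are needed.

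2. The mixing rates in (b) and (c) are those that the $L^r$ conditions of Doukhan, Massart, and Rio (1995) give for stationary absolutely regular sequences.

**PROOF OF THEOREM 4.** After rescaling, take $F=1$. Let $\mathcal P_j$ consist of the dyadic cubes of side $2^{-K'j}$, where $K'$ is a large integer. In each case we divide $\mathcal F$ into groups. On each cell, we let $l$ and $u$ be the infimum and supremum over the cell and the group.

(a) Group the functions by brackets of size $2^{-j-1}$. Then $u-l$ exceeds the width of the bracket by at most $C2^{-K'j\min\{p,1\}}$. This is at most $2^{-j-1}$ for large $K'$.

(b) For $h\le1$, the sets can be divided into $\exp(Ch^{-1/2})$ groups of Hausdorff diameter at most $h$ (Bronshtein (1976)). The symmetric difference of two convex sets in a group lies within distance $h$ of the boundary of either one. If the cells have diameter at most $h$, then $u-l$ vanishes outside the $2h$-neighborhood of one convex boundary. This neighborhood has area at most $Ch$, so $\|u-l\|_r\le Ch^{1/r}$. Taking $h$ to be a small multiple of $2^{-rj}$ gives A(iii) with $\gamma=r/2$. Since $a>2$, we can choose $r\in(2,4)$ with $a>r/(r-2)$.

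(c) The ball can be divided into $\exp(Ch^{-d/p})$ groups of sup norm diameter at most $h$ (Kolmogorov and Tihomirov (1961)). Its members are uniformly Lipschitz. If the cells have diameter at most $h$, then $u-l\le1(|x_k-\tau(x_1,\dots,x_d)|\le Ch)$ for any one $\tau$ in the group. As in (b), A(iii) holds with $\gamma=rd/p$. Since $a>p/(p-d)$, we can choose $r\in(2,2p/d)$ with $a>r/(r-2)$.

Thus Assumption A holds under D(i). Under D(ii), approximate the cell of $X_{ni}$ by that of $X'=E(X_{ni}|\mathcal B_{ni}(s))$. For any $t>0$, the cells differ only if $\|X_{ni}-X'\|>t$, or if some coordinate of $X_{ni}$ is within $t$ of a multiple of $2^{-K'j}$. The probability of this is at most $\eta(s)^2/t^2+C2^{K'j}t$. Optimizing over $t$ gives A1(iii) with $\psi(s)=C\eta(s)^{2/3}$. □

## 4. EXAMPLE

Consider the partially linear median regression model

$$y_i=x_i'\theta_0+\tau_0(z_i)+e_i,\qquad P(e_i\le0\,|\,x_i,z_i)=1/2 .\tag{4.1}$$

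The regressors $x_i$ lie in a bounded cube, and $z_i\in[0,1]^d$. The parameter $\theta_0$ lies in a bounded set $\Theta$, and $\tau_0$ lies in a ball $\mathcal T$ of $C^p$ with $p>d$. The conditional densities of $e_i$ given $(x_i,z_i)$ are uniformly bounded. The observations need not be identically distributed. Their mixing numbers are $O(s^{-a})$ with $a>p/(p-d)$.

Estimators of $\theta_0$ are based on moment functions with coordinates of the form

$$f_{\theta,\tau}(y,x,z)=\big(\tfrac12-1(y\le x'\theta+\tau(z))\big)\,w(x,z),\tag{4.2}$$

where we take the instrument $w$ to be a fixed Lipschitz function. Since (4.2) is discontinuous, it cannot be expanded in the parameters. The usual proof of asymptotic normality expands its expectation instead; see Chen, Linton, and Van Keilegom (2003). This requires

$$\nu_n(f_{\hat\theta,\hat\tau})-\nu_n(f_{\theta_0,\tau_0})\xrightarrow{p}0 .\tag{4.3}$$

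The class (4.2) satisfies Assumption A, by the argument for Theorem 4(c). The parameter $\theta$ adds $O(\log(1/h))$ to the entropy, and $w$ adds $O(h)$ to the width of the brackets. The range of $y$ outside a large bounded interval is split into two half-lines, on which all the indicators are constant. Furthermore,

$$\|f_{\theta,\tau}-f_{\theta_0,\tau_0}\|_r^r\le C\big(\|\theta-\theta_0\|+\sup_z|\tau(z)-\tau_0(z)|\big).$$

Theorem 2 therefore gives (4.3) whenever $\hat\theta$ is consistent, $\hat\tau$ is uniformly consistent, and $(\hat\theta,\hat\tau)\in\Theta\times\mathcal T$ with probability tending to one. For example, with a scalar $z_i$ and $p=2$, mixing numbers of order $s^{-a}$ suffice for any $a>2$.
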